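# The Optimal Value as a Shrinkage Factor: A Short Proof of the Uncertainty Coupling Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Coupling the uncertain parameters of different constraints can lower the optimal cost in robust optimization (RO) and adaptive robust optimization (ARO). Bertsimas, Na, Stellato and Wang showed that the ratio of the coupled cost to the constraint-wise cost lies between two shrinkage factors of the uncertainty sets, and that both bounds are tight. We give a short proof based on one identity: the optimal cost is itself a shrinkage factor, taken with respect to the scenarios that a unit budget can serve. The four bounds, lower and upper for RO and ARO, then follow together from the inclusions that define the factors. The argument requires no auxiliary optimization problem, no transfer of policies between uncertainty sets, and no convexity or existence of optimal solutions. It also bounds the benefit of adaptability without a compactness assumption on the recourse, and it carries over to uncertain constraint coefficients.

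## 1 Introduction

In RO, a decision must be feasible for every scenario in an uncertainty set. In ARO, part of the decision may wait until the scenario is known. Either model can be needlessly expensive if the set is *constraint-wise*, that is, a product with one factor per constraint. Intersecting it with relations between the factors gives a smaller *coupled* set.

Bertsimas, Na, Stellato and Wang (2023), whom we cite as BNSW, quantify the resulting gain. They place the coupled set, after suitable completion, between two rescaled copies of the constraint-wise set, with factors $\rho$ and $\gamma$. Their main result (BNSW, Theorems 3.1 and 3.2, with Corollaries 3.1.1 and 3.2.1) is the tight estimate

$$\rho\le\frac{\text{optimal cost under coupled uncertainty}}{\text{optimal cost under constraint-wise uncertainty}}\le\gamma$$

for static and adaptive linear problems with uncertain right hand side.

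In this work, we observe that the two costs in this estimate are quantities of the same kind as $\gamma$. Each measures how far one set must be rescaled to contain another. The estimate then expresses the fact that successive rescalings multiply.

### 1.1 Two-store example

We ship $y_i$ units to store $i$ at unit cost $\lambda_i\ge0$, and the shipment must cover the demand $u_i$. The constraint-wise and coupled sets are

$$U=[0,1]^2,\qquad \overline U=\{u\in U\mid 2u_1+3u_2\le1\}.$$

Under $U$, the static cost $z_{\rm ro}$ and the adaptive cost $z_{\rm aro}$ are both determined by the scenario $(1,1)$. Under $\overline U$, the best static shipment is $(1/2,1/3)$, with cost $z_{\rm cp}$. The best adaptive shipment is $y(u)=u$, with worst case cost $z_{\rm acp}$. Thus

$$z_{\rm ro}=z_{\rm aro}=\lambda_1+\lambda_2,\qquad z_{\rm cp}=\frac{\lambda_1}2+\frac{\lambda_2}3,\qquad z_{\rm acp}=\max\Big\{\frac{\lambda_1}2,\frac{\lambda_2}3\Big\}.\tag{1}$$

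Take $\lambda=(2,3)$. With a budget of one, an adaptive planner can serve exactly the demands in the half-plane $2u_1+3u_2\le1$. The least multiple of this half-plane that contains $U$ has factor $5=z_{\rm aro}$. The least multiple that contains $\overline U$ has factor $1=z_{\rm acp}$. We will see that every positive optimal value can be read off in this way.

### 1.2 Related work

**Bounds for coupled uncertainty.** The bounds and the shrinkage factors are due to BNSW. Their proof first replaces the sets by their down-hulls, by extending an optimal policy, and in the static case by their projections. For each of the four inequalities, it then introduces a problem over a rescaled set, transports an optimal solution, and checks feasibility and cost. We know of no later proof.

**Domination and rescaling.** The closest earlier result is Theorem 2.3 of Ben-Tal, El Housni and Goyal (2020). It compares the adaptive values under a set and under a dominating set contained in a multiple of the first. This is the substance of the adaptive bound, stated for a covering model with sign restrictions and a convex, full-dimensional, down-monotone set. Goerigk and Khosravi (2022) use two-sided domination for uncertain costs. That a static problem depends only on the projections of the uncertainty set is standard (Ben-Tal et al., 2009, Section 1.2).

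**Static solutions of adaptive problems.** Ben-Tal et al. (2004, Theorem 2.1) show that, under compactness assumptions, adaptability brings no gain for constraint-wise sets. BNSW rely on this theorem to bound the gain for coupled sets. We compare with a single dominating scenario instead, an idea that appears in Bertsimas and Goyal (2010) and Bertsimas, Goyal and Sun (2011).

**Gauges.** Describing a positively homogeneous function by its unit level set is Minkowski's gauge construction (Rockafellar, 1970, Section 15). The set of scenarios that a fixed design can serve through recourse is central to flexibility analysis, where a scaled box is inscribed in it (Swaney and Grossmann, 1985). Our identity combines these two classical ideas. Like the earlier proofs, it ultimately rests on the homogeneity of the linear model. We use homogeneity once, on a set that does not depend on the uncertainty set.

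### 1.3 Our contributions

1. We prove the main result of BNSW with a single argument for RO and ARO. The complete proof consists of Lemma 3.1, Theorem 3.1 and Corollary 3.1.1, and it invokes no outside result.
2. We strengthen tightness. For every nondegenerate pair of compact convex sets, one elementary family of problems attains all values between the bounds.
3. We obtain from the same argument the bound on adaptability (BNSW, Theorem 3.3) under weaker assumptions, as well as the coupling bounds for uncertain coefficients (BNSW, Theorems 4.1 and 4.2).

### 1.4 Outline

Section 2 sets up the models. Section 3 contains the main proof and its consequences. Section 4 treats uncertain coefficients, and Section 5 concludes.

## 2 Static and adaptive models

We write $[m]=\{1,\dots,m\}$ and compare vectors componentwise. Fix real matrices $A,G$ with $m$ rows and cost vectors $c,d$, with no sign restrictions. For a nonempty set $S\subseteq\mathbb R^m_+$, the adaptive problem has value

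$$z(S)=\inf\Big\{c^Tx+\sup_{u\in S}d^Ty(u)\ \Big|\ Ax+Gy(u)\ge u\quad\forall u\in S\Big\}.\tag{2}$$

Here $x\in\mathbb R^{n_1}$, the policy $y:S\to\mathbb R^{n_2}$ is an arbitrary function, and $\inf\emptyset=\infty$.

The static problem requires $y$ to be constant. After merging $y$ into $x$, it is the instance of (2) with no second-stage variables.

Let $U=U_1\times\dots\times U_m\subseteq\mathbb R^m_+$ be a constraint-wise set, and let $\overline U=U\cap C$ be a nonempty coupled set. The static values under $U$ and $\overline U$ are $z_{\rm ro}$ and $z_{\rm cp}$. The adaptive values are $z_{\rm aro}$ and $z_{\rm acp}$.

## 3 Improvement under right hand side uncertainty

We first recall the shrinkage factors and show that the optimal value is one of them. We then derive the bounds and their tightness, and finally compare adaptive with static solutions.

### 3.1 The optimal value as a shrinkage factor

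**Definition 3.1.** For $S\subseteq\mathbb R^m_+$, let $\Pi(S)$ be the product of the $m$ coordinate projections of $S$, and let

$$S^\downarrow=\{v\in\mathbb R_+^m\mid v\le u\text{ for some }u\in S\}$$

be its down-hull. For two sets $S_1,S_2$, let

$$\rho(S_1,S_2)=\sup\{r\ge0\mid rS_1\subseteq S_2\},\qquad \gamma(S_1,S_2)=\inf\{t>0\mid S_2\subseteq tS_1\}.$$

The static and adaptive shrinkage factors are

$$\begin{aligned}
\rho_{\rm ro}&=\rho\big(U^\downarrow,\Pi(\overline U^\downarrow)\big),&\qquad\gamma_{\rm ro}&=\gamma\big(U^\downarrow,\Pi(\overline U^\downarrow)\big),\\
\rho_{\rm aro}&=\rho\big(U^\downarrow,\overline U^\downarrow\big),&\gamma_{\rm aro}&=\gamma\big(U^\downarrow,\overline U^\downarrow\big).
\end{aligned}$$

These are the factors of BNSW, except that we do not require the extrema to be attained.

**Example 3.1.** In the two-store example, both sets equal their down-hulls, and $\Pi(\overline U)=[0,1/2]\times[0,1/3]$. Hence $\rho_{\rm ro}=1/3$, $\rho_{\rm aro}=1/5$ and $\gamma_{\rm ro}=\gamma_{\rm aro}=1/2$.

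**Definition 3.2.** The *unit-budget region* of a first-stage decision $x$ is

$$K_x=\{u\in\mathbb R^m\mid Ax+Gy\ge u\text{ and }c^Tx+d^Ty\le1\text{ for some }y\}.$$

For a set $S$, let

$$\varphi(S)=\inf_x\gamma(K_x,S)=\inf\{t>0\mid S\subseteq tK_x\text{ for some }x\}.\tag{3}$$

Whatever the sets $K_x$ are, formula (3) gives

$$S\subseteq T\ \Rightarrow\ \varphi(S)\le\varphi(T),\qquad\varphi(rS)=r\varphi(S)\quad\text{for }r>0.\tag{4}$$

**Lemma 3.1.** *If $z(S)>0$, then $z(S)=\varphi(S)$.*

*Proof.* Multiplying the inequalities that define $K_x$ by $t>0$ gives

$$tK_x=\{u\mid A(tx)+Gy\ge u\text{ and }c^T(tx)+d^Ty\le t\text{ for some }y\}.$$

So $S\subseteq tK_x$ says that the decision $tx$ can be completed, in each scenario of $S$, at total cost at most $t$. Such an $x$ exists exactly when (2) has a feasible solution of cost at most $t$. The infimum of these $t>0$ is $z(S)$. ∎

### 3.2 Robust and adaptive robust optimization

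**Theorem 3.1.** *Assume $0<z_{\rm cp}\le z_{\rm ro}<\infty$ in the static case, and $0<z_{\rm acp}\le z_{\rm aro}<\infty$ in the adaptive case. Then, respectively,*

$$\rho_{\rm ro}\le\frac{z_{\rm cp}}{z_{\rm ro}}\le\gamma_{\rm ro},\qquad\qquad\rho_{\rm aro}\le\frac{z_{\rm acp}}{z_{\rm aro}}\le\gamma_{\rm aro}.$$

*Proof.* Each $tK_x$ contains every vector below any of its points, so $\varphi(S^\downarrow)=\varphi(S)$. In the static case, $tK_x$ is empty or is the product set $\{u\mid u\le tAx\}$, so also $\varphi(\Pi(S))=\varphi(S)$.

Let $H=\Pi(\overline U^\downarrow)$ in the static case and $H=\overline U^\downarrow$ in the adaptive case. By Lemma 3.1, $\varphi(U^\downarrow)=z(U)$ and $\varphi(H)=z(\overline U)$. Applying $\varphi$ to inclusions $rU^\downarrow\subseteq H$ and $H\subseteq tU^\downarrow$ therefore gives, by (4),

$$r\,z(U)\le z(\overline U)\le t\,z(U),$$

where the case $r=0$ is trivial. Take the supremum over $r$ and the infimum over $t$. ∎

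**Corollary 3.1.1.** *All four bounds in Theorem 3.1 are attained.*

*Proof.* Compare (1) with Example 3.1. For $\lambda=(1,0)$, both ratios equal $1/2=\gamma_{\rm ro}=\gamma_{\rm aro}$. For $\lambda=(0,1)$, the static ratio is $1/3=\rho_{\rm ro}$. For $\lambda=(2,3)$, the adaptive ratio is $1/5=\rho_{\rm aro}$. ∎

This completes the proof of the main result. The sets in Theorem 3.1 need not be convex, closed or bounded.

**Comparison with the original proof.** The table shows what takes the place of each step in BNSW.

| Step in BNSW | Replacement |
|---|---|
| Extending an optimal policy to the down-hull, then checking feasibility and cost (Lemma A.1) | $K_x$ is closed downward |
| Reformulating the static problem over the projections (problem (7)) | Without recourse, $K_x$ is a product |
| Two rescalings of optimal static solutions through auxiliary problems (Theorem 3.1) | One multiplication by $t$ in Lemma 3.1 |
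| Two reparametrizations of optimal policies, each with a comparison of worst cases over different sets (Theorem 3.2) | The same multiplication |

**A remark on the range of the ratios.** Tightness is not special to the sets of the example. The following strengthening is not needed for the main result. Its proof uses the separation theorem: for disjoint nonempty convex sets $P,Q\subseteq\mathbb R^m$, there is $\lambda\ne0$ with $\lambda^Tu\le\lambda^Tw$ for all $u\in P$ and $w\in Q$ (Rockafellar, 1970, Theorem 11.3).

For compact sets, we write $h_i=\max_{u\in U}u_i$ and $\overline h_i=\max_{u\in\overline U}u_i$.

**Corollary 3.1.2.** *Let $U$ and $\overline U$ be compact and convex, with $\overline h_i>0$ for all $i\in[m]$. Consider minimizing $\lambda^Ty$ subject to $y\ge u$. As $\lambda$ ranges over $\mathbb R^m_+\setminus\{0\}$, the static ratio takes every value in $[\rho_{\rm ro},\gamma_{\rm ro}]$, and the adaptive ratio takes every value in $[\rho_{\rm aro},\gamma_{\rm aro}]$.*

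*Proof.* As in (1),

$$z_{\rm ro}=z_{\rm aro}=\lambda^Th,\qquad z_{\rm cp}=\lambda^T\overline h,\qquad z_{\rm acp}=\max_{u\in\overline U}\lambda^Tu.$$

These values are positive and continuous in $\lambda$, which ranges over a convex set. It therefore suffices to attain the endpoints.

Since $U^\downarrow=[0,h]$ and $\Pi(\overline U^\downarrow)=[0,\overline h]$, we have $\rho_{\rm ro}=\min_i\overline h_i/h_i$ and $\gamma_{\rm ro}=\gamma_{\rm aro}=\max_i\overline h_i/h_i$. Unit coordinate vectors $\lambda$ attain these three endpoints.

The set $Q=\{w\mid w_i>\rho_{\rm aro}h_i\ \forall i\in[m]\}$ is disjoint from $\overline U$, since otherwise $[0,rh]\subseteq\overline U^\downarrow$ for some $r>\rho_{\rm aro}$. Let $\lambda$ separate $\overline U$ from $Q$. Then $\lambda^Tw$ is bounded below on $Q$, so $\lambda\ge0$. Letting $w\to\rho_{\rm aro}h$ gives $z_{\rm acp}\le\rho_{\rm aro}z_{\rm aro}$, and Theorem 3.1 gives equality. ∎

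### 3.3 Adaptive versus static solutions under coupled uncertainty

Following BNSW, let $\rho_{\rm adapt}=\rho\big(\Pi(\overline U^\downarrow),\overline U^\downarrow\big)$.

**Theorem 3.2.** *If $\overline U$ is compact and $0<z_{\rm acp}\le z_{\rm cp}<\infty$, then*

$$\frac{z_{\rm acp}}{z_{\rm cp}}\ge\rho_{\rm adapt},$$

*and equality can occur.*

*Proof.* Let $\varphi$ belong to the adaptive problem. That problem under the single scenario $\overline h$ is the static problem under $\overline U$. Since $\Pi(\overline U^\downarrow)=\{\overline h\}^\downarrow$, we get

$$\varphi\big(\Pi(\overline U^\downarrow)\big)=\varphi(\{\overline h\})=z_{\rm cp}.$$

Applying $\varphi$ to any inclusion $r\,\Pi(\overline U^\downarrow)\subseteq\overline U^\downarrow$ gives $r\,z_{\rm cp}\le z_{\rm acp}$, which proves the bound. In the two-store example with $\lambda=(2,3)$, the ratio and $\rho_{\rm adapt}$ both equal $1/2$. ∎

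BNSW also assume convexity, and that the feasible recourse decisions for each feasible $x$ lie in a compact set (their Assumption 3.1). Neither assumption is needed here.

## 4 Improvement under constraint coefficient uncertainty

Now a scenario $u=(u_1,\dots,u_m)$ consists of coefficient vectors $u_i\in\mathbb R^{n_1+n_2}$, and

$$z(S)=\sup\Big\{c^Tx+\inf_{u\in S}d^Ty(u)\ \Big|\ u_i^T\big(x,y(u)\big)\le b_i\quad\forall u\in S,\ \forall i\in[m]\Big\}.\tag{5}$$

We name the four values as in Section 2. As in BNSW, we assume $0\in\overline U\subseteq U$, let $\Pi(S)$ be the product of the projections onto the $m$ blocks, and omit the down-hulls from Definition 3.1. In this model, the reciprocal of the optimal value is a shrinkage factor.

**Theorem 4.1.** *Assume $0<z_{\rm ro}\le z_{\rm cp}<\infty$ in the static case, and $0<z_{\rm aro}\le z_{\rm acp}<\infty$ in the adaptive case. Then, respectively,*

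$$\rho_{\rm ro}\le\frac{z_{\rm ro}}{z_{\rm cp}}\le\gamma_{\rm ro},\qquad\qquad\rho_{\rm aro}\le\frac{z_{\rm aro}}{z_{\rm acp}}\le\gamma_{\rm aro}.$$

*All four bounds are attained.*

*Proof.* Define $\varphi$ by (3), using the unit-profit regions

$$K_x=\{u\mid\text{there is }y\text{ with }c^Tx+d^Ty\ge1\text{ and }u_i^T(x,y)\le b_i\ \forall i\in[m]\}.$$

Since $(u_i/t)^T(x,y)=u_i^T(x/t,y/t)$, the inclusion $S\subseteq tK_x$ says that $x/t$ can be completed, in each scenario of $S$, with profit at least $1/t$. Hence $\varphi(S)=1/z(S)$ whenever $0<z(S)<\infty$.

In the static case, $K_x$ is empty or a product over the blocks, so $\varphi(\Pi(S))=\varphi(S)$. Let $H=\Pi(\overline U)$ in the static case and $H=\overline U$ in the adaptive case. Applying $\varphi$ to $rU\subseteq H$ and $H\subseteq tU$ gives $r\le z(U)/z(\overline U)\le t$, which proves the bounds.

For tightness, we use the sets of Section 1.1. First, maximize a scalar $x$ subject to $u_ix\le b_i$ for $i=1,2$, with $b_i>0$. There is no recourse, so both ratios equal

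$$\frac{\min\{b_1,b_2\}}{\min\{2b_1,3b_2\}}.$$

This is $1/2=\gamma_{\rm ro}=\gamma_{\rm aro}$ for $b=(1,1)$, and $1/3=\rho_{\rm ro}$ for $b=(3,2)$.

Next, we use a weighted form of an example in BNSW (Appendix B): maximize the worst case of $2y_1(u)+3y_2(u)$ subject to $u_iy_i(u)\le1$. Padding each $u_i$ with a zero puts this problem in the form (5) and preserves the factors. The scenario $(1,1)$ and the constant policy $y=(1,1)$ show that $z_{\rm aro}=5$.

The policy $y_i(u)=10-25u_i$ is feasible, because $u_iy_i(u)=1-(1-5u_i)^2$. On $\overline U$ it earns $50-25(2u_1+3u_2)\ge25$, and no policy earns more than $25$ at $(1/5,1/5)$. Hence $z_{\rm acp}=25$, and the ratio is $1/5=\rho_{\rm aro}$. ∎

## 5 Conclusions

A positive optimal cost of a linear robust problem with uncertain right hand side is the infimum of the factors by which a unit-budget region can be rescaled to cover the uncertainty set. This identity gives the static and adaptive coupling bounds in one argument. It also explains the sets that appear in them. Down-hulls occur because the regions are closed downward, and projections occur because the regions are products when there is no recourse. The same reasoning bounds the benefit of adaptability and handles uncertain coefficients. We have not revisited the adaptability bound for uncertain coefficients (BNSW, Theorem 4.3) or the nonlinear extensions (BNSW, Section 5).
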